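# Robust Capacity Expansion of Networks with Several Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to expand the arc capacities of a network before demands and travel times are known, when the flow is routed afterwards. Ordóñez and Zhao showed that this problem is tractable when each commodity has one source and one uncertain volume. We allow $\tau$ sources, with all origin–destination volumes in independent nonnegative intervals and the travel times in a separate compact convex set of nonnegative vectors. For a single commodity, a convex program with $2^\tau-1$ demand scenarios gives an expansion whose worst case cost is at most $\tau$ times the optimum. For fixed $\tau$ and polyhedral travel time uncertainty this is a linear program of polynomial size. The factor is best possible: for every fixed $\tau\ge2$, no polynomial algorithm achieves $\tau-\varepsilon$ unless P = NP. For any number of commodities with $\tau\ge 2$ sources each, we obtain the factor $2^\tau-2$ when capacities may be exceeded by that same factor. With one source, both of our programs are exact and recover the theorems of Ordóñez and Zhao.

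## 1 Introduction

Network capacity has to be built long before the loads on it are observed. In many systems the flow can also be supplied from more than one place. Empty vehicles can be dispatched from several depots, and fuel can be shipped from several terminals. This flexibility makes the worst case harder to identify, because added supply and demand can open cheap exchanges between sources and lower the total cost. A planner who prepares only for peak demand may therefore prepare for the wrong event.

Ordóñez and Zhao (2004, 2007) formulate the robust capacity expansion problem (RCEP) as an adjustable robust problem in the sense of Ben-Tal et al. (2004). They reduce it to one convex program, for general convex travel time uncertainty, in two cases: one source with one uncertain source–sink pair, and many commodities with one source and one sink each (Theorems 3 and 4 of the 2004 paper). In both cases the largest demand is the worst.

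Much of the later theory concerns general demand polytopes. Hardness results appear in Atamtürk and Zhang (2007), Chekuri et al. (2007) and Minoux (2010), and the first of these also identifies tractable network topologies. For the related objectives of congestion and reservation cost, Al-Najjar et al. (2021, 2022) exclude constant approximation factors and obtain the factor $O(\sqrt K)$ for $K$ source–sink commodities in directed networks. Affine routing rules are studied by Poss and Raack (2013). Computing a worst case minimum cost flow is NP-hard for interval supplies and demands (Hoppmann-Baum 2022), and for interval capacities when only feasible scenarios are counted (Rada et al. 2026). We know of no earlier guarantee for (RCEP) in terms of the number of sources.

In this paper we extend both theorems of Ordóñez and Zhao to $\tau$ sources, with every origin–destination volume in its own nonnegative interval. Our main result concerns one commodity, fixed $\tau$, and polyhedral travel time uncertainty. Unless P = NP, *the best factor achievable in polynomial time is exactly the number of sources* (Theorems 1 and 3). The single source theorem is the first case of this statement.

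For many commodities and $\tau\ge2$ we obtain the cost factor $2^\tau-2$, with capacities enlarged by the same factor (Theorem 2). Unless P = NP, no polynomial algorithm can certify a constant cost factor below $\binom{\tau}{\lfloor\tau/2\rfloor}$, however much capacities are enlarged (Theorem 4).

The rest of this section outlines the method. Section 2 states the problem and shows what makes several sources difficult. Section 3 gives the algorithms, Section 4 the lower bounds, and Section 5 our conclusions.

### 1.1 Approximation methodology

We replace the demand set by a short list of scenarios. Exact replacements of this kind are studied as domination by Oriolo (2008), and approximate ones are used for covering problems by Ben-Tal et al. (2020). Our list need not contain the worst demand. The analysis instead slices a dual solution at the potentials of the sources and charges each slice to one listed scenario.

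The lower bounds start from Label Cover and pass through the maximization of a norm over a polytope. Inapproximability of norm maximization goes back to Brieden (2002). Writing Label Cover projections as linear constraints and testing them with random functions is an idea found in Guruswami et al. (2016). We construct networks whose worst case cost is the required norm. To show that a good investment is itself hard to find, we use the pruning argument for membership comparable sets (Beigel et al. 1995, Ogihara 1995, Agrawal and Arvind 1996).

## 2 The Robust Capacity Expansion Problem

Consider a directed network with node set $V$ and incidence matrix $N$, so that $(Nx)_v$ is the net outflow at $v$. For a balance vector $b$, travel times $c\ge0$ and capacities $w\ge0$, let

$$F(b,c,w)=\min\{c\cdot x \mid Nx=b,\ 0\le x\le w\},$$

with value $+\infty$ if no flow exists. Writing $a^+=\max\{a,0\}$, linear programming duality gives, also in the infeasible case,

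$$F(b,c,w)=\sup_{\lambda\in\mathbb R^V}\Big\{b\cdot\lambda-\sum_{e=(v,v')}w_e(\lambda_v-\lambda_{v'}-c_e)^+\Big\}. \tag{1}$$

Let $u\ge0$ be the existing capacities, $d>0$ the unit expansion prices, and $I\ge0$ the budget. The feasible investments are $Y=\{y\ge0\mid d\cdot y\le I\}$. Problem (RCEP) is

$$z_R=\inf_{y\in Y}\phi(y),\qquad \phi(y)=\sup_{b\in\mathcal U_b,\ c\in\mathcal U_c}F(b,c,u+y). \tag{2}$$

A number $\gamma$ *estimates $z_R$ within the factor* $\rho$ if $\gamma\le z_R\le\rho\gamma$.

### 2.1 Uncertainty sets

The set $\mathcal U_c$ is a nonempty compact convex set of nonnegative vectors. We call it *polyhedral* if it is given as $\{c\ge0\mid Mc\le g\}$. In complexity statements all data are rational.

Let $R\subseteq V$ be a set of $\tau$ sources and $D\subseteq R\times V$ a set of origin–destination pairs. With $e_v$ the unit vector of node $v$, the demand set is

$$\mathcal U_b=\Big\{\sum_{(r,t)\in D}\delta_{rt}(e_r-e_t)\ \Big|\ \underline\delta_{rt}\le\delta_{rt}\le\bar\delta_{rt}\Big\},\qquad 0\le\underline\delta\le\bar\delta. \tag{3}$$

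A pair records which supply moves together with which demand. There is only one commodity, so any source may serve any destination. The set in Theorem 3 of Ordóñez and Zhao (2004) is the case $\tau=1$ with one nondegenerate interval.

In the multicommodity problem, commodity $k=1,\dots,K$ has its own sources and its own set $\mathcal U_b^k$ of the form (3), and $\mathcal U_b$ is the product of these sets. The travel times $c=(c^1,\dots,c^K)$ range jointly over $\mathcal U_c$. Here $F$ minimizes $\sum_kc^k\cdot x^k$ subject to $Nx^k=b^k$, $x^k\ge0$ and $\sum_kx^k\le w$.

Ordóñez and Zhao assume that every demand can be routed without expansion. Our algorithms do not need this assumption, and all our hard instances satisfy it.

We call an arc *free* if its travel time is always zero, and *ample* if its capacity is at least the sum of all upper volumes. Removing cycles from a flow does not increase its cost, so ample arcs can be treated as uncapacitated. In (1) the penalty of an ample arc may thus be replaced by the constraint $\lambda_v-\lambda_{v'}\le c_e$.

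### 2.2 Difficulty of several sources

**Example 1:** Take sources $r_1,r_2$ and nodes $a_1,a_2,t$. The arcs $(r_1,a_1)$, $(r_2,a_2)$ and $(r_2,t)$ are free with capacity one. The arcs $(r_2,r_1)$, $(a_1,t)$ and $(a_2,t)$ are ample, with travel times $0$, $c_1$ and $c_2$. The pairs $(r_1,t)$, $(r_2,t)$ and $(r_2,a_1)$ have volumes in $[0,1]$. At peak demand the cost is $c_2$. When the first volume is one and the others are zero, the cost is $c_1$. Peak demand can therefore understate the worst case by any factor.

The next result shows why we bound the number of sources, and why we relax capacities when there are several commodities.

**Proposition 1** *Deciding whether $z_R=0$ is coNP-hard, even with $I=0$ and fixed travel times in $\{0,1\}$, in each of the following cases:*

*(a) one commodity, with $\tau$ part of the input;*

*(b) arbitrarily many commodities, with two sources each.*

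*Under the Exponential Time Hypothesis, case (a) cannot be decided in time $2^{o(\tau)}$ times a polynomial in the input size.*

**Proof:** Let $H$ be a graph with degrees $\Delta_i$, and let $\kappa\ge0$ be an integer. Create nodes $o,o'$, and nodes $i^+,i^-$ for each vertex $i$. For each ordered pair $(i,j)$ of adjacent vertices, create nodes $f_{ij},f'_{ij}$ and the free unit capacity arcs

$$(i^+,f_{ij}),\ (j^-,f_{ij}),\ (f_{ij},f'_{ij}),\ (f'_{ij},i^-),\ (f'_{ij},j^+),\ (f_{ij},o),\ (o',f'_{ij}).$$

Join $o$ to $o'$ by a free arc of capacity $\kappa$ and by an ample arc of travel time one. The pairs $(i^+,i^-)$ and $(i^-,i^+)$ have volumes in $[0,\Delta_i]$. In case (b) these two pairs form commodity $i$.

Since $F$ is convex in $b$, it suffices to consider demands in which each $i$ sends $\Delta_i$ units from $i^{\sigma_i}$ to $i^{-\sigma_i}$, for signs $\sigma_i$. Let $\chi$ be the size of the cut of $H$ defined by $\sigma$.

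For each neighbor $j$ of $i$, send one unit through $f_{ij},f'_{ij}$ if $\sigma_i=+$, and through $f_{ji},f'_{ji}$ otherwise. Exactly $\chi$ of the nodes $f_{ij}$ receive two units. Diverting each second unit through $o,o'$ gives a routing of cost $(\chi-\kappa)^+$.

Conversely, let $S$ consist of these $\chi$ nodes, the nodes $i^{\sigma_i}$, and $o$. A total of $\sum_i\Delta_i$ units must leave $S$, while the free arcs leaving $S$ have capacity $(\sum_i\Delta_i-2\chi)+\chi+\kappa$. Every routing thus costs at least $\chi-\kappa$.

In both cases $z_R=(\operatorname{maxcut}(H)-\kappa)^+$. Max-Cut is NP-hard (Garey et al. 1976). Under the Exponential Time Hypothesis it has no $2^{o(|V(H)|)}$ algorithm, by sparsification (Impagliazzo et al. 2001) and the standard linear size reductions. In case (a) we have $\tau=2|V(H)|$. ■

## 3 Solving (RCEP) with Few Sources

For $Q\subseteq R$, the *corner* $b^Q\in\mathcal U_b$ is the demand in which pairs with origin in $Q$ take their upper volumes and all other pairs take their lower volumes. There are at most $2^\tau$ corners, however many pairs are uncertain. We write $b(S)=\sum_{v\in S}b_v$.

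**Lemma 1** *Let $S\subseteq V$ and $b\in\mathcal U_b$. Then $b(S)\le b^{S\cap R}(S)$. If $S\cap R=\emptyset$, then $b(S)\le0$.*

**Proof:** The coefficient of $\delta_{rt}$ in $b(S)$ is $\mathbf 1[r\in S]-\mathbf 1[t\in S]$. It is nonnegative if $r\in S$ and nonpositive otherwise. This gives the first claim. The second follows because volumes are nonnegative. ■

### 3.1 Case of a single commodity

Define the worst case cost over the corners by

$$\psi(y)=\max_{\emptyset\ne Q\subseteq R}\ \sup_{c\in\mathcal U_c}F(b^Q,c,u+y).$$

**Theorem 1** *Consider a single commodity with $\tau$ sources, $\mathcal U_b$ given by (3), and nonnegative travel times. Then for every $y\ge0$,*

$$\psi(y)\le\phi(y)\le\tau\,\psi(y).$$

**Proof:** The first inequality holds because the corners belong to $\mathcal U_b$. For the second, fix $b\in\mathcal U_b$, $c\in\mathcal U_c$ and $\lambda\in\mathbb R^V$, and put $w=u+y$.

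Number the sources so that $\lambda_{r_1}\ge\dots\ge\lambda_{r_\tau}$. Set $p_j=\lambda_{r_j}$ for $1\le j\le\tau$, and set $p_0=\max_v\lambda_v$ and $p_{\tau+1}=\min_v\lambda_v$. With $S_\theta=\{v\mid\lambda_v>\theta\}$, define the slices

$$\lambda^j_v=\int_{p_{j+1}}^{p_j}\mathbf 1[v\in S_\theta]\,d\theta,\qquad j=0,\dots,\tau.$$

Then $\lambda_v=p_{\tau+1}+\sum_{j=0}^\tau\lambda^j_v$. For $p_{j+1}<\theta<p_j$ we have $S_\theta\cap R=Q_j$, where $Q_j=\{r_1,\dots,r_j\}$ and $Q_0=\emptyset$. Since $b(V)=0$, Lemma 1 gives

$$b\cdot\lambda=\sum_{j=0}^\tau\int_{p_{j+1}}^{p_j}b(S_\theta)\,d\theta\le\sum_{j=1}^\tau\int_{p_{j+1}}^{p_j}b^{Q_j}(S_\theta)\,d\theta=\sum_{j=1}^\tau b^{Q_j}\cdot\lambda^j. \tag{4}$$

We claim that every arc $e=(v,v')$ satisfies

$$\sum_{j=1}^\tau(\lambda^j_v-\lambda^j_{v'}-c_e)^+\le(\lambda_v-\lambda_{v'}-c_e)^+. \tag{5}$$

If $\lambda_v\le\lambda_{v'}$, every slice has the same order and the left side is zero. Otherwise the differences $\lambda^j_v-\lambda^j_{v'}$ are nonnegative and sum to at most $\lambda_v-\lambda_{v'}$. If any term on the left is positive, then $c_e\ge0$ is subtracted at least once, and (5) follows.

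Multiply (5) by $w_e$, sum over the arcs, and combine with (4). This bounds the objective of (1) at $(b,\lambda)$ by the sum of its values at $(b^{Q_j},\lambda^j)$ for $j=1,\dots,\tau$. That sum is at most $\sum_jF(b^{Q_j},c,w)\le\tau\psi(y)$. Taking the supremum over $\lambda$, $b$ and $c$ completes the proof. ■

The function $\psi$ is minimized by the convex program

$$\begin{array}{rll} z_C=\min & \gamma\\ \text{s.t.} & Nx^Q=b^Q,\quad 0\le x^Q\le u+y & \emptyset\ne Q\subseteq R\\ & \max_{c\in\mathcal U_c}c\cdot x^Q\le\gamma & \emptyset\ne Q\subseteq R\\ & y\in Y. \end{array} \tag{6}$$

**Corollary 1** *In the setting of Theorem 1, let $\mathcal U_c$ be compact and convex. Problem (6) is infeasible if and only if $z_R=\infty$. Otherwise its optimal investment $y_C$ satisfies*

$$z_C\le z_R\le\phi(y_C)\le\tau z_C.$$

*If $\mathcal U_c$ is polyhedral, (6) is equivalent to a linear program of size $2^\tau$ times a polynomial in the input size.*

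**Proof:** For fixed $y$ and $Q$, the feasible flows form a compact convex set. If it is nonempty, the minimax theorem allows the minimum over $x^Q$ and the maximum over $c$ to be exchanged. Hence $z_C=\min_{y\in Y}\psi(y)$, and Theorem 1 gives the first two claims.

If $\mathcal U_c=\{c\ge0\mid Mc\le g\}$, duality replaces each cost constraint by $x^Q\le M^\top\pi^Q$, $g\cdot\pi^Q\le\gamma$ and $\pi^Q\ge0$. ■

For ellipsoidal and other strictly feasible conic sets, the same step gives a conic program, as in Ordóñez and Zhao (2004).

**Remark 1** *Suppose that an arbitrary fixed vector $\bar b$ with $\bar b(V)=0$ is added to (3), and that the intervals may contain negative numbers. This allows any number of supply nodes, provided each uncertain pair has an endpoint in $R$. Then Theorem 1 and Corollary 1 hold with the factor $\tau+1$, once the corner $b^\emptyset$ is included.*

**Proof:** The first claim of Lemma 1 is unchanged. Charge the slice $\lambda^0$ to $b^\emptyset$ in (4), and include $j=0$ in (5). ■

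### 3.2 Multicommodity flow

Suppose each commodity has at most $\tau$ sources. After adding idle sources, number those of each commodity $1,\dots,\tau$. Let $b^{k,Q}$ be the corner of commodity $k$ for $Q\subseteq\{1,\dots,\tau\}$.

Combining the corners of different commodities in all ways would give exponentially many scenarios in $K$. We use only the scenarios in which all commodities choose the same $Q$. Let $\mathcal Q$ consist of the nonempty proper subsets of $\{1,\dots,\tau\}$ if $\tau\ge2$, and let $\mathcal Q=\{\{1\}\}$ if $\tau=1$. Consider

$$\begin{array}{rll} z_C=\min & \gamma\\ \text{s.t.} & Nx^{k,Q}=b^{k,Q},\quad x^{k,Q}\ge0 & k=1,\dots,K,\ Q\in\mathcal Q\\ & \sum_kx^{k,Q}\le u+y & Q\in\mathcal Q\\ & \max_{c\in\mathcal U_c}\sum_kc^k\cdot x^{k,Q}\le\gamma & Q\in\mathcal Q\\ & y\in Y. \end{array} \tag{7}$$

For fixed $\tau$ and polyhedral $\mathcal U_c$, this is again a linear program of polynomial size. Let $\phi_\alpha(y)$ denote the worst case cost under the capacities $\alpha(u+y)$.

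**Theorem 2** *Consider any number of commodities, each with at most $\tau$ sources and a demand set of the form (3). Let $\mathcal U_c$ be compact, convex and nonnegative, and put $\rho=\max\{1,2^\tau-2\}$. Then $z_C\le z_R$. If (7) is feasible, its optimal investment satisfies $\phi_\rho(y_C)\le\rho z_C$.*

**Proof:** The scenarios in (7) belong to $\mathcal U_b$, so the minimax argument of Corollary 1 gives $z_C\le z_R$.

Take an optimal solution of (7), and reserve the capacity $w^k=\sum_{Q\in\mathcal Q}x^{k,Q}$ for commodity $k$. By the theorem of Gale (1957), a balanced vector $b^k$ can be routed within $w^k$ if and only if, for every $S\subseteq V$, the number $b^k(S)$ is at most the $w^k$-capacity of the arcs leaving $S$. Let $b^k\in\mathcal U^k_b$, and let $Q$ index the sources of commodity $k$ that lie in $S$.

- If $Q=\emptyset$, then $b^k(S)\le0$ by Lemma 1.
- If $Q\in\mathcal Q$, then $b^k(S)\le b^{k,Q}(S)$, which is at most the flow of $x^{k,Q}$ leaving $S$.
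- Otherwise $\tau\ge2$ and $S$ contains all the sources. Every volume then has a nonnegative coefficient in $b^k(S)$, so $b^k(S)\le\sum_ib^{k,\{i\}}(S)$. This is at most the flow of $\sum_ix^{k,\{i\}}$ leaving $S$.

Hence each $b^k$ has a routing $x^k\le w^k$. Since $|\mathcal Q|=\rho$, we obtain $\sum_kx^k\le\rho(u+y_C)$. For every $c\in\mathcal U_c$ we also obtain

$$\sum_kc^k\cdot x^k\le\sum_{Q\in\mathcal Q}\sum_kc^k\cdot x^{k,Q}\le\rho z_C.\qquad\blacksquare$$

For $\tau=1$ no extra capacity is used and (7) is exact. This case contains Theorem 4 of Ordóñez and Zhao (2004). For $\tau\ge2$, Proposition 1(b) shows that no polynomial algorithm can give such a bound with $\phi$ in place of $\phi_\rho$, unless P = NP.

## 4 Limits of Approximation

We first construct hard sets of travel times. We then embed them in single commodity and multicommodity networks.

### 4.1 A hard family of travel time sets

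We use the following form of the Label Cover theorem (Arora et al. 1998, Raz 1998). For every $\eta>0$ there are finite alphabets $\Sigma,\Gamma$ and a polynomial reduction from Boolean formulas to bipartite graphs with a map $\pi_e:\Sigma\to\Gamma$ on each edge. A labeling assigns elements of $\Sigma$ to the left vertices and elements of $\Gamma$ to the right vertices. It satisfies the edge $e=(i,k)$ if $\pi_e$ maps the label of $i$ to the label of $k$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than an $\eta^2$ fraction of them.

For a polytope $P$ of matrices, let

$$\operatorname{val}(P)=\max_{c\in P}\sum_v\max_jc_{vj}.$$

**Lemma 2** *Fix an integer $q\ge2$ and $\eta>0$. From a Boolean formula one can construct in polynomial time a nonempty polytope $P\subseteq[0,1]^{L\times q}$, with columns indexed by $\mathbb Z_q$, as a linear image of an explicitly given polytope in nonnegative variables. It has the following properties.*

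*(i) If the formula is satisfiable, there is a map $\sigma$ from the rows to $\mathbb Z_q$ such that, for every $s\in\mathbb Z_q$, $P$ contains the matrix with entries $1/L$ at the positions $(v,\sigma(v)+s)$ and zero elsewhere. In particular $\operatorname{val}(P)\ge1$.*

*(ii) If the formula is unsatisfiable, then $\operatorname{val}(P)\le1/q+\eta$.*

**Proof:** Take the Label Cover instance, with edge set $E$. For each vertex $i$ on either side, introduce variables $\mu_i(a,s)\ge0$, indexed by its labels $a$ and by $s\in\mathbb Z_q$, with sum at most one. For each edge $e=(i,k)$ require

$$\mu_k(\beta,s)=\sum_{a:\ \pi_e(a)=\beta}\mu_i(a,s)\qquad\text{for all }\beta\in\Gamma,\ s\in\mathbb Z_q.$$

The point $\mu=0$ is feasible. The rows are the pairs $v=(e,h)$ with $e=(i,k)\in E$ and $h:\Gamma\to\mathbb Z_q$, so $L=|E|q^{|\Gamma|}$. Let $P$ be the image of the feasible set under

$$c_{vj}=\frac1L\sum_{\beta\in\Gamma}\mu_k(\beta,\,j-h(\beta)).$$

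For (i), take a satisfying labeling $(a_i)$. Set $\mu_i(a_i,s)=1$ at every vertex and all other variables to zero. The claim holds with $\sigma(e,h)=h(a_k)$.

For (ii), take a feasible $\mu$ and put $m_i(a)=\sum_s\mu_i(a,s)$. Label the vertices independently, giving $i$ the label $a$ with probability at least $m_i(a)$. The edge $e=(i,k)$ is satisfied with probability at least

$$\sum_am_i(a)\,m_k(\pi_e(a))=\|m_k\|_2^2.$$

Thus the average of $\|m_k\|_2^2$ over the edges is at most $\eta^2$.

Now fix $e$ and choose $h$ uniformly at random. Define $X_\beta\in\mathbb R^q$ by

$$X_\beta(j)=\mu_k(\beta,j-h(\beta))-m_k(\beta)/q.$$

These vectors are independent, have mean zero, and satisfy $\|X_\beta\|_2^2\le m_k(\beta)^2$. Hence $\mathbb E\|\sum_\beta X_\beta\|_2^2\le\|m_k\|_2^2$. Moreover,

$$L\max_jc_{vj}\le\frac1q+\Big\|\sum_\beta X_\beta\Big\|_2.$$

Averaging over all rows and applying the Cauchy–Schwarz inequality gives (ii). ■

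When the entries $c_{vj}$ are used as travel times, we can make the auxiliary variables $\mu$ the travel times of isolated arcs. The resulting set $\mathcal U_c$ is then polyhedral in the sense of Section 2.1.

### 4.2 A single commodity

**Theorem 3** *Fix $\tau\ge2$ and $0<\varepsilon\le\tau-1$. Consider single commodity instances with $\tau$ sources, $\mathcal U_b$ given by (3), and polyhedral $\mathcal U_c$. Unless P = NP, no polynomial algorithm estimates $z_R$ within the factor $\tau-\varepsilon$, and no polynomial algorithm always finds $y\in Y$ with $\phi(y)\le(\tau-\varepsilon)z_R$. This holds even for acyclic networks in which every demand can be routed without expansion.*

**Proof:** Choose an integer $J\ge2$ and a rational $\eta>0$ such that

$$1-1/J-\eta>(\tau-\varepsilon)(1/\tau+\eta). \tag{8}$$

Given formulas $G_1,\dots,G_J$, let $P_1,\dots,P_J$ be their polytopes from Lemma 2 with $q=\tau$. Let $P_i$ have $L_i$ rows, and number the columns $1,\dots,\tau$. The entries $c_{vj}$ range over $P_1\times\dots\times P_J$.

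*The network.* The sources $r_1,\dots,r_\tau$ are joined by free ample arcs $(r_{j+1},r_j)$. For each row $v$ of each polytope, add nodes $t_v,a_{v1},\dots,a_{v\tau}$ and the following:

- for $j\le\tau$, a pair $(r_j,t_v)$ and a free unit capacity arc $(r_j,a_{vj})$;
- for $j<\tau$, a pair $(r_{j+1},a_{vj})$ and a free unit capacity arc $(r_{j+1},t_v)$;
- for $j\le\tau$, an ample arc $(a_{vj},t_v)$ with travel time $c_{vj}$, and a parallel free *bypass* of existing capacity zero.

All volumes lie in $[0,1]$, and the network is acyclic. The bypasses belonging to $P_i$ have expansion price $1/(\tau L_i)$. All other arcs have price $\tau J/\eta$. The budget is $I=J-1$, and $y_{vj}$ denotes the expansion of a bypass.

*The dual problem.* Put $p_j=\lambda_{r_j}$. The ample arcs impose

$$p_1\ge\dots\ge p_\tau,\qquad\lambda_{a_{vj}}\le\lambda_{t_v}+c_{vj}. \tag{9}$$

The intervals $W_j=[p_{j+1},p_j)$ for $j<\tau$ and $W_\tau=(-\infty,p_\tau)$ are therefore disjoint.

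After maximizing over its volume, a pair $(r,t)$ contributes $(\lambda_r-\lambda_t)^+$ to (1). The pairs and existing unit capacities with index $(v,j)$ thus contribute

$$(p_j-\lambda_{t_v})^+-(p_j-\lambda_{a_{vj}})^++(p_{j+1}-\lambda_{a_{vj}})^+-(p_{j+1}-\lambda_{t_v})^+,$$

where the last two terms are absent for $j=\tau$. This equals the signed integral of the indicator of $W_j$ from $\lambda_{t_v}$ to $\lambda_{a_{vj}}$. Hence $\phi(y)$ is the supremum, over $c$ and over $\lambda$ satisfying (9), of

$$\sum_{v,j}\left[\int_{\lambda_{t_v}}^{\lambda_{a_{vj}}}\mathbf 1[\theta\in W_j]\,d\theta-y_{vj}(\lambda_{a_{vj}}-\lambda_{t_v})^+\right]-\sum_{\text{unit arcs }e=(r,t)}y_e(\lambda_r-\lambda_t)^+. \tag{10}$$

*An upper bound.* By (9) and the disjointness of the $W_j$, row $v$ contributes at most $\max_jc_{vj}$ to (10). In particular $\phi(0)<\infty$, so every demand can be routed without expansion.

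If $y_{vj}=1$ for all $j$, then row $v$ contributes at most zero. The budget suffices to do this for all rows outside any one polytope. Therefore

$$z_R\le\min_i\operatorname{val}(P_i). \tag{11}$$

*A lower bound.* Fix $y\in Y$, travel times $c$, and a column $j(v)$ for each row. Set $p_j=\tau-j+1$ and $\lambda_{t_v}=\tau-j(v)$. Set $\lambda_{a_{vj}}=\lambda_{t_v}+c_{vj}$ if $j=j(v)$ and $y_{vj}<1$, and $\lambda_{a_{vj}}=\lambda_{t_v}$ otherwise.

These potentials satisfy (9) and lie in $[0,\tau]$. The total expansion of the unit arcs is at most $\eta/\tau$, so (10) gives

$$\phi(y)\ge\sum_vc_{v,j(v)}(1-y_{v,j(v)})^+-\eta.$$

Define

$$\omega_i=\frac1{\tau L_i}\sum_{v\text{ row of }P_i}\ \sum_{j=1}^\tau(1-y_{vj})^+.$$

The budget constraint implies $\sum_i\omega_i\ge J-I=1$. If $G_i$ is satisfiable, use the matrix of Lemma 2(i) and the columns $j(v)=\sigma(v)+s$. Averaged over $s$, the rows of $P_i$ contribute $\omega_i$, so some $s$ gives at least this much. These choices can be made separately for each $i$, and the remaining rows contribute nonnegative amounts. Thus

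$$\phi(y)\ge\sum_{i:\ G_i\text{ satisfiable}}\omega_i-\eta. \tag{12}$$

*Estimating the value.* Let all the $G_i$ be the same formula. If it is satisfiable, (12) gives $z_R\ge1-\eta$. Otherwise (11) gives $z_R\le1/\tau+\eta$. By (8), an estimate within the factor $\tau-\varepsilon$ decides satisfiability.

*Finding an investment.* Suppose a polynomial algorithm returns $y\in Y$ with $\phi(y)\le(\tau-\varepsilon)z_R$. Let $i$ minimize $\omega_i$, so that $\sum_{k\ne i}\omega_k\ge1-1/J$. If $G_i$ were the only unsatisfiable formula, (11) and (12) would contradict (8). So for any $J$ formulas we can find, in polynomial time, an index $i$ for which the statement "$G_i$ is the only unsatisfiable one" is false.

This suffices to decide whether a formula $\Phi$ is satisfiable. Maintain a list of partial assignments such that, if $\Phi$ is satisfiable, some member extends to a satisfying assignment. Start with the empty assignment. At each step, extend every member by both values of the next variable.

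While the list has at least $J$ members, choose $J$ of them, with residual formulas $\Phi_1,\dots,\Phi_J$. Apply the procedure above to the formulas $G_i=\bigvee_{k\ne i}\Phi_k$, and delete the member whose index $i$ is returned. The deletion is safe: if $\Phi_i$ were the only satisfiable one among $\Phi_1,\dots,\Phi_J$, then $G_i$ would be the only unsatisfiable one among $G_1,\dots,G_J$.

The list never exceeds $2J$ members. After the last variable we test each member directly. Hence P = NP. ■

### 4.3 Many commodities

**Theorem 4** *Fix $\tau\ge2$, let $q=\binom{\tau}{\lfloor\tau/2\rfloor}$, and fix $0<\varepsilon\le q-1$. Consider multicommodity instances with $\tau$ sources per commodity, demand sets of the form (3), and polyhedral $\mathcal U_c$. It is NP-hard to estimate $z_R$ within the factor $q-\varepsilon$, even if all arcs are ample. Consequently, for any $\alpha\ge1$, no polynomial algorithm always returns $y\in Y$ and $\gamma\le z_R$ with $\phi_\alpha(y)\le(q-\varepsilon)\gamma$, unless P = NP.*

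**Proof:** Let $\ell=\lfloor\tau/2\rfloor$. Take $P$ from Lemma 2, and index its columns by the $\ell$-subsets $Q$ of $\{1,\dots,\tau\}$. Each row $v$ is a commodity on its own copy of the following network, in which all arcs are ample.

There are sources $r_1,\dots,r_\tau$. For each nonempty $A\subseteq\{1,\dots,\tau\}$, a sink $t_A$ has free arcs from the sources indexed by $A$. For each column $Q$, a sink $t'_Q$ has arcs of travel time $c_{vQ}$ from the sources indexed by $Q$, and free arcs from the other sources.

Put $p_i=\lambda_{r_i}$ and $m_A=\max_{i\in A}p_i$. Volumes are nonnegative, so in the dual problem each sink may take its smallest feasible potential:

$$\lambda_{t_A}=m_A,\qquad\lambda_{t'_Q}=\max\{m_{Q^c},\ m_Q-c_{vQ}\}.$$

A pair $(r_i,t_A)$ with volume fixed at one contributes $p_i-m_A$ to the dual objective. With volume in $[0,1]$, its worst case contribution is $(p_i-m_A)^+=m_{A\cup\{i\}}-m_A$. Repeated pairs are merged by adding their intervals. We can therefore produce the term $p_1-m_A$. For $A=\{i_1,\dots,i_n\}$ we can also produce

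$$m_A-p_1=(p_{i_1}-m_{\{1\}})+\sum_{s=1}^{n-1}\big(m_{\{i_1,\dots,i_{s+1}\}}-m_{\{i_1,\dots,i_s\}}\big).$$

Thus every integer combination of the functions $m_A-p_1$ can be produced.

Let $p_{(\ell)}$ be the $\ell$-th largest source potential. The inclusion–exclusion formula for order statistics reads

$$p_{(\ell)}=\sum_{|A|\ge\tau-\ell+1}(-1)^{|A|-(\tau-\ell+1)}\binom{|A|-1}{\tau-\ell}\,m_A.$$

Its coefficients sum to one, as is seen by taking all $p_i=1$. We may therefore choose pairs, depending only on $\tau$, whose total contribution is $q(p_{(\ell)}-p_1)$. Add a pair $(r_1,t'_Q)$ with volume fixed at one for each $Q$. For given $c$, the worst case cost of commodity $v$ is then

$$\sup_{p\in\mathbb R^\tau}\ \sum_Q\big(p_{(\ell)}-\max\{m_{Q^c},\ m_Q-c_{vQ}\}\big). \tag{13}$$

Let $Q^*$ index $\ell$ largest entries of $p$. For $Q\ne Q^*$, the complement $Q^c$ meets $Q^*$, so the term of $Q$ is at most zero. The term of $Q^*$ is at most $c_{vQ^*}$. If $p$ is the indicator vector of $Q^*$, all these bounds are attained, because $0\le c\le1$. Hence (13) equals $\max_Qc_{vQ}$.

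It follows that $\phi_\alpha(y)=z_R=\operatorname{val}(P)$ for all $y\in Y$ and $\alpha\ge1$. Both claims now follow from Lemma 2. ■

The cost factor certified by Theorem 2 is thus optimal for $\tau=2$, and within $O(\sqrt\tau)$ of optimal in general, unless P = NP. Unlike Theorem 3, this lower bound concerns algorithms that also return a bound on the optimal value.

## 5 Conclusions

The single source theorem of Ordóñez and Zhao extends to any fixed number of sources, at a price that can be determined exactly. For one commodity with independent nonnegative interval volumes and polyhedral travel time uncertainty, one linear program solves (RCEP) within a factor equal to the number of sources. No polynomial algorithm achieves a smaller constant factor unless P = NP. Under the Exponential Time Hypothesis, the exponential dependence on the number of sources is also unavoidable for any method that estimates the optimal value.

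For many commodities the picture is less complete. For $\tau\ge3$ a gap remains between the cost factors $\binom{\tau}{\lfloor\tau/2\rfloor}$ and $2^\tau-2$, and we have not determined the smallest sufficient enlargement of capacity. Our guarantees do not cover budget constraints that couple different volumes. Finally, the hard instances of Section 4 use strongly correlated travel times, and it would be useful to measure how close Problem (6) comes to the optimum on real networks.

## References

Agrawal, M. and Arvind, V. (1996). Quasi-linear truth-table reductions to p-selective sets, *Theoretical Computer Science* **158**: 361–370.

Al-Najjar, Y., Ben-Ameur, W. and Leguay, J. (2021). On the approximability of robust network design, *Theoretical Computer Science* **860**: 41–50.

Al-Najjar, Y., Ben-Ameur, W. and Leguay, J. (2022). Approximability of robust network design: The directed case, *Proceedings of STACS 2022*.

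Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems, *Journal of the ACM* **45**(3): 501–555.

Atamtürk, A. and Zhang, M. (2007). Two-stage robust network flow and design under demand uncertainty, *Operations Research* **55**(4): 662–673.

Beigel, R., Kummer, M. and Stephan, F. (1995). Approximable sets, *Information and Computation* **120**(2): 304–314.

Ben-Tal, A., El Housni, O. and Goyal, V. (2020). A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization, *Mathematical Programming* **182**: 57–102.

Ben-Tal, A., Goryashko, A., Guslitzer, E. and Nemirovski, A. (2004). Adjustable robust solutions of uncertain linear programs, *Mathematical Programming* **99**: 351–376.

Brieden, A. (2002). Geometric optimization problems likely not contained in APX, *Discrete and Computational Geometry* **28**: 201–209.

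Chekuri, C., Shepherd, F. B., Oriolo, G. and Scutellà, M. G. (2007). Hardness of robust network design, *Networks* **50**(1): 50–54.

Gale, D. (1957). A theorem on flows in networks, *Pacific Journal of Mathematics* **7**: 1073–1082.

Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems, *Theoretical Computer Science* **1**(3): 237–267.

Guruswami, V., Raghavendra, P., Saket, R. and Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results, *ACM Transactions on Algorithms* **12**(1).

Hoppmann-Baum, K. (2022). On the complexity of computing maximum and minimum min-cost-flows, *Networks* **79**(2): 236–248.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences* **63**(4): 512–530.

Minoux, M. (2010). Robust network optimization under polyhedral demand uncertainty is NP-hard, *Discrete Applied Mathematics* **158**(5): 597–603.

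Ogihara, M. (1995). Polynomial-time membership comparable sets, *SIAM Journal on Computing* **24**(5): 1068–1081.

Ordóñez, F. and Zhao, J. (2004). Robust capacity expansion of transit networks, *Manuscript*, University of Southern California.

Ordóñez, F. and Zhao, J. (2007). Robust capacity expansion of network flows, *Networks* **50**(2): 136–145.

Oriolo, G. (2008). Domination between traffic matrices, *Mathematics of Operations Research* **33**(1): 91–96.

Poss, M. and Raack, C. (2013). Affine recourse for the robust network design problem: Between static and dynamic routing, *Networks* **61**(2): 180–198.

Rada, M., Hladík, M., Radová Garajová, E., Carrabs, F., Cerulli, R. and D'Ambrosio, C. (2026). Minimum cost network flow with interval capacities: The worst-case scenario, arXiv:2602.01360.

Raz, R. (1998). A parallel repetition theorem, *SIAM Journal on Computing* **27**(3): 763–803.
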